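# Causal effect on a target population: exact bias and sharp bounds for missing covariates beyond Gaussian shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalizing a randomized trial to a target population is biased when a shifted effect modifier is missing. Colnet, Josse, Varoquaux and Scornet (2022) expressed this bias through two interpretable parameters, the strength and the mean shift of the missing covariate. Their formula $B$ requires a linear conditional treatment effect and covariates that are Gaussian, with a common covariance, in both populations. We keep their parameters and relax all three requirements.

First, we obtain an exact bias formula when participation follows an unknown monotone link, one observed covariate enters its index linearly, and the residual of the missing covariates is infinitely divisible (for instance Student, gamma, log-normal or Poisson).

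Second, we allow any independent residual and any observed covariates, under a shape condition satisfied by the usual links. The bias due to one missing covariate is then $\kappa B$, with
$$1\le \kappa\le 1+\frac{\operatorname{Var}(w)}{1-\pi},$$
where $\operatorname{Var}(w)$ is the variance of the generalization weights in the trial and $\pi$ is the participation rate. Both constants are optimal, and the shape condition is necessary. For a Gaussian residual, we determine the exact range of $\kappa$.

## 1 Introduction

**Context.** A randomized controlled trial (RCT) is generalized by adjusting for the covariates it shares with an observational sample of the target population. If an effect modifier was not recorded, an expert can often guess how much its mean differs between the two populations. The bias, however, depends on the difference that remains *after reweighting* the trial. Nguyen et al. (2018) considered this second quantity too obscure to serve as a sensitivity parameter. A usable analysis has to convert the first difference into the second.

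**Prior work.** Theorem 1 of Colnet et al. (2022) makes this conversion for a Gaussian location shift and a linear conditional average treatment effect (CATE). Its authors leave weaker assumptions as an open direction. Andrews and Oster (2019) give a related approximation.

Later methods gain generality by changing the parameters. Huang (2024) and Chernozhukov et al. (2022) use correlations and $R^2$ measures involving the unobserved ideal weights. Nie et al. (2021) and Asiaee et al. (2026b) bound a likelihood ratio. Asiaee et al. (2026a) express the bias through the conditional imbalance of the missing covariate. Their partial-$R^2$ bound assumes this imbalance to be constant, in which case no conversion is needed. None of these results gives the bias from the marginal shift when the imbalance varies.

Our bounds are also related to bias amplification by instruments (Pearl, 2010). Ding et al. (2017) establish its direction under monotonicity conditions, without bounding its size. The inequality $\kappa\ge1$ below is their argument, carried over to generalization. The expression in our upper bound appears, under a square root, in an identity of Meng (2018) for weighted means.

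**Contributions.** Section 2 fixes the setting. Section 3 contains three results.

- Theorem 1 gives the exact bias for any number of missing covariates and any CATE, without specifying the participation link. Proposition 1 shows that its infinite divisibility assumption cannot simply be dropped.
- Theorem 2 bounds the bias when the residual law is unknown or the observed covariates are discrete. It requires no bound on how strongly the missing covariates affect participation.
- Theorem 3 shows that these bounds are optimal and finds the two extremal links for Gaussian residuals.

The theorem of Colnet et al. is recovered as a special case. Section 4 gives examples, and the proofs are in the supplementary information.

## 2 Problem setting: generalizing with missing covariates

### 2.1 Notations

The covariates are $X=(X_{obs},X_{mis})$, where $X_{obs}$ is recorded in both samples and $X_{mis}\in\mathbb R^k$ is not. We write $\mathbb E$ for expectation in the target population and $\mathbb E_1$ for expectation in the trial population. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, and the estimand is $\tau=\mathbb E[\tau(X)]$.

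Let $\rho$ be the density of the trial law of $X$ with respect to its target law. If the trial population is a subpopulation $\{S=1\}$ of probability $\pi\in(0,1)$, then $\rho(X)=\mathbb P(S=1\mid X)/\pi$. For two separate populations we set $\pi=0$. The data identify
$$\ell(X_{obs})=\mathbb E[\rho(X)\mid X_{obs}]\qquad\text{and the weights}\qquad w=1/\ell .$$

Put $\mu(X_{obs})=\mathbb E[X_{mis}\mid X_{obs}]$, and call $R=X_{mis}-\mu(X_{obs})$ the *residual*. The sensitivity parameter $\Delta_m=\mathbb E[X_{mis}]-\mathbb E_1[X_{mis}]$ enters through
$$D:=\mathbb E_1[R]=-\Delta_m+\mathbb E[\mu(X_{obs})]-\mathbb E_1[\mu(X_{obs})].\tag{1}$$
The last two terms are identified when $X_{mis}$ is recorded in the observational sample. They cancel when $X_{mis}$ is independent of $X_{obs}$ in the target population.

### 2.2 Identifiability assumptions

The following assumption is in force throughout.

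**Assumption 1.** Treatment is randomized in the trial, with a probability that depends at most on $X_{obs}$ and is bounded away from 0 and 1. Both populations have the same CATE given $X$, and $\ell>0$ almost surely. The variables $X_{mis}$, $R$ and $\tau(X)$ are integrable in both populations, and $\mathbb E_1|w\,\tau(X)|<\infty$.

### 2.3 Estimation strategies

The G-formula, inverse probability weighting and their augmented combination, when computed on $X_{obs}$, all aim at
$$\tau_{obs}=\mathbb E\big[\mathbb E_1[\tau(X)\mid X_{obs}]\big]=\mathbb E[w\rho\,\tau(X)].$$
Let $\hat\tau_{n,m,obs}$ be any $L^1$-consistent estimator of $\tau_{obs}$, built from $n$ trial units and $m$ observational units. Its asymptotic bias is
$$b:=\lim_{n,m\to\infty}\mathbb E[\hat\tau_{n,m,obs}]-\tau=\tau_{obs}-\tau .$$

## 3 Impact of missing key covariates under an unknown participation link

### 3.1 Situation of interest: departing from the Gaussian shift

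Colnet et al. assume that $X$ is Gaussian with the same covariance in both populations, and that $\tau(x)=\delta^\top x$. In our notation, their Theorem 1 states that
$$b=B:=\delta_{mis}^\top D .\tag{2}$$

In that model $\rho$ is the exponential of an affine function. If $\pi>0$, then $\rho\le 1/\pi$, so $\rho$ is constant and $B=0$. A nonzero Gaussian shift therefore describes two separate populations. It cannot hold exactly when the trial is selected from the target, as under logistic or probit participation. Our results cover both designs.

### 3.2 Expression of the bias

#### 3.2.1 Model and hypotheses

Write $X_{obs}=(X_1,Z)$, where $X_1$ is real and $Z$ is of any type.

**Assumption 2 (Infinitely divisible residual).** In the target population, $\mathbb E|R|^2<\infty$. Conditionally on $Z$, the support of $X_1$ is $\mathbb R$, and $R$ is independent of $X_1$ and infinitely divisible, with a positive definite covariance.

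By the Lévy–Khintchine formula (Sato, 1999), there are a positive semidefinite matrix $\Omega_z$ and a measure $\nu_z$ such that
$$\mathbb E[e^{i\xi^\top R}\mid Z=z]=\exp\Big\{-\tfrac12\xi^\top\Omega_z\xi+\int(e^{i\xi^\top y}-1-i\xi^\top y)\,\nu_z(dy)\Big\},\tag{3}$$
and $\operatorname{Cov}(R\mid Z=z)=\Omega_z+\int yy^\top\nu_z(dy)$.

The class contains the centered Gaussian, logistic, Laplace, gamma, log-normal, Poisson and negative binomial laws, and the Student laws with finite variance (Steutel and van Harn, 2004). The law may change arbitrarily with $z$. Assumption 2 can be examined whenever the observational sample contains $X_{mis}$.

**Assumption 3 (Monotone participation).** For an unknown $\gamma\in\mathbb R^k$ and an unknown function $h$,
$$\rho(X)=h(X_1+\gamma^\top R,\;Z).$$
Each $h(\cdot,z)$ is nondecreasing, nonconstant and continuously differentiable. Either $h$ and $\partial_1h$ are bounded, or $X$ is Gaussian in the target and they grow at most exponentially.

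For example, suppose that $\mathbb P(S=1\mid X)=F(\beta_1X_1+\beta^\top X_{mis}+a(Z))$, where $F$ is any distribution function with a bounded continuous density, and that $\mu(X_{obs})=cX_1+\mu_0(Z)$. Then Assumption 3 holds as soon as $\beta_1+\beta^\top c\ne0$, after changing the sign of $X_1$ if needed.

We use the version of $\ell(x_1,z)$ that is continuous in $x_1$. It is identified on the whole line because $X_1$ has full support.

#### 3.2.2 Main result

For $g\in\mathbb R^k$, define
$$G_g(x_1,z)=\Omega_z\,g\;\partial_1\ell(x_1,z)+\int y\,\big[\ell(x_1+g^\top y,z)-\ell(x_1,z)\big]\,\nu_z(dy).\tag{4}$$
This function involves only the observed weights and the target law of the covariates.

**Theorem 1 (Exact bias).** *Grant Assumptions 1, 2 and 3.*

*(a) The vector $\gamma$ is the unique solution $g$ of*
$$\mathbb E[G_g(X_{obs})]=D.\tag{5}$$
*The left-hand side is the gradient of a strictly convex function of $g$.*

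*(b) If $\tau(x)=\tau_0(x_{obs})+\delta(x_{obs})^\top x_{mis}$ for arbitrary functions $\tau_0$ and $\delta$, then*
$$b=\mathbb E\big[w(X_{obs})\,\delta(X_{obs})^\top G_\gamma(X_{obs})\big].\tag{6}$$

*(c) For almost every $z$, $h(\cdot,z)$ is the only function allowed by Assumption 3 that satisfies $\mathbb E[h(t+\gamma^\top R,z)\mid Z=z]=\ell(t,z)$ for all $t$. Hence the target law of $X$, the weights and $\Delta_m$ determine the whole trial law of $X$. For any given CATE, they determine*
$$b=\mathbb E\big[\tau(X)\{w(X_{obs})\,h(X_1+\gamma^\top R,Z)-1\}\big].$$

The proof is in Section A.

**Corollary 1 (Gaussian residual).** *In Theorem 1(b), let $R$ be Gaussian and independent of $X_{obs}$, let $\delta(\cdot)\equiv\delta_{mis}$, and let $\mathbb E|\partial_1\log w|<\infty$. Then*
$$b=\kappa B,\qquad \kappa=\frac{\mathbb E[\partial_1\log w]}{\mathbb E_1[\partial_1\log w]} .$$

Under a Gaussian shift, $\log w$ is affine. If $X_{obs}$ is shifted, some coordinate has a nonzero coefficient in $\log w$ and can serve, up to sign, as $X_1$. Then $\kappa=1$, which is (2). Theorem 2 below recovers (2) whether or not $X_{obs}$ is shifted.

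**Why does the link disappear?** Under Assumption 3, changing $R$ has the same effect on participation as a suitable change of $X_1$, and the effect of $X_1$ is visible in the weights. Infinite divisibility makes this exchange exact, through the integration by parts formula of Stein (1981) and Chen (1975), in the general form studied by Arras and Houdré (2019).

The Gaussian case is a form of Tweedie's formula (Efron, 2011), and with a probit link it gives the correction of Heckman (1979). The covariate $X_1$ plays the role of the special regressor of Lewbel (2000). The additional point here is that (5) is strictly monotone, so the marginal shift alone determines the participation mechanism.

**What if the residual is not infinitely divisible?** An exact formula may then fail to exist.

**Proposition 1.** *There are two models with $R=X_{mis}=\pm1$ and $\tau(x)=x_{mis}$ that satisfy Assumptions 1, 2 and 3, except for infinite divisibility. They have the same target law and the same $\pi$, $w$ and $\Delta_m$, but different biases.*

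### 3.3 Sensitivity analysis

The result to use depends on what is available.

| Residual law | Observed covariates | Conclusion |
|---|---|---|
| Known, infinitely divisible | One enters the index linearly | Exact bias (Theorem 1) |
| Unknown, arbitrary | Arbitrary | Optimal interval (Theorem 2) |
| Known, Gaussian | Arbitrary | Exact range (Theorem 3) |

#### 3.3.1 When key covariates are totally unobserved

The residual law is now unknown. We replace Assumptions 2 and 3 with the following two.

**Assumption 4 (Independent residual).** In the target population, $R$ is independent of $X_{obs}$. A real score $T$, which is a function of $R$, is such that $(T,R)$ has the law of $(T,\psi(T,\zeta))$ for some $\zeta$ independent of $T$. Each coordinate $\psi_j(\cdot,\zeta)$ is monotone, in a direction that does not depend on $\zeta$.

The condition on $T$ is automatic for one missing covariate with any distribution, if $T$ is strictly monotone in $R$. It also holds for a Gaussian vector $R$ and $T=\gamma^\top R$, by regressing $R$ on $T$.

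**Assumption 5 (Shape of the link).** We have $\rho(X)=h(a(X_{obs})+T)$, where $a$ is arbitrary and $h$ is nondecreasing and log-concave. If $\pi>0$, then $1-\pi h$ is nonnegative and log-concave. If $\pi=0$, then $h$ is convex.

For $\pi>0$, this says that the link $F=\pi h$ is bi-log-concave (Dümbgen et al., 2017). Every distribution function with a log-concave density has this property (Bagnoli and Bergstrom, 2005). The logit, probit, complementary log-log, identity and log links therefore qualify.

**Theorem 2 (Bounds on the bias).** *Grant Assumptions 1, 4 and 5, with $\mathbb E_1[w^2]<\infty$. Suppose that the CATE is defined for all $x_{mis}\in\mathbb R^k$, and that its difference quotients in the $j$-th missing covariate lie in a bounded interval $[\delta_j^-,\delta_j^+]$. Then*
$$b=\sum_{j=1}^k\kappa_j\,\bar\delta_j\,D_j,\qquad \bar\delta_j\in[\delta_j^-,\delta_j^+],\qquad 1\le\kappa_j\le\kappa^\star:=1+\frac{\operatorname{Var}_1(w)}{1-\pi}.\tag{7}$$
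*Here $\kappa_j=\mathbb E_1[wR_j]/\mathbb E_1[R_j]$, with $\kappa_j=1$ if $D_j=0$. If $h$ is exponential, every $\kappa_j$ equals 1.*

The proof is in Section B. A Gaussian shift has an exponential $h$ and a linear score, so (7) contains (2).

For one missing covariate with a constant slope, $B$ has the correct sign but is the *smallest* possible bias in absolute value. For rare participation, the largest possible bias is close to $B$ times Kish's design effect $1+\operatorname{Var}_1(w)$. If $\pi$ is unknown and $w$ is not constant, one can replace $\pi$ by its upper bound $\operatorname{ess\,inf}w<1$.

> **Procedure 1 (one totally unobserved covariate, independent of $X_{obs}$).**
> 1. Estimate the weights and compute $\kappa^\star$.
> 2. Choose plausible values of $\delta_{mis}$ and $\Delta_m$.
> 3. For each pair, report the interval with endpoints $-\delta_{mis}\Delta_m$ and $-\kappa^\star\delta_{mis}\Delta_m$.

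#### 3.3.2 When key covariates are observed in the observational sample

The residual law is now identified. If Assumptions 2 and 3 hold, the bias can be computed.

> **Procedure 2 (covariates missing in the RCT).**
> 1. Estimate $\mu$ and the residual law on the observational sample, and $\ell$ on both samples.
> 2. For each plausible $\Delta_m$, compute $D$ by (1) and solve (5).
> 3. For each plausible $\delta$, report (6).

If no observed covariate can serve as $X_1$, knowing the residual law still narrows (7). We solve this problem for a Gaussian residual. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\lambda>0$ and $u\in(0,1)$, put
$$J_\lambda(u)=\lambda\{u-\Phi(\alpha)\},\qquad\text{where }\alpha\text{ solves }\ \Phi(\alpha)+e^{\lambda\alpha+\lambda^2/2}\,\Phi(-\alpha-\lambda)=u .$$

**Theorem 3 (Exact range and optimality).** *Fix $\pi\in(0,1)$, any target law of $X_{obs}$, and any weight function $w>\pi$ with $\mathbb E[1/w]=1$ and $\mathbb E[w]<\infty$. Put $p=\pi/w$. Let $R\sim\mathcal N(0,\sigma^2)$ be independent of $X_{obs}$, and fix $D$ with $0<\pi D/\sigma<\mathbb E[\phi(\Phi^{-1}(p))]$.*

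*(a) There are unique $\lambda_-,\lambda_+>0$ such that $\mathbb E[J_{\lambda_-}(p)]=\mathbb E[J_{\lambda_+}(1-p)]=\pi D/\sigma$. Consider all mechanisms that satisfy Assumption 5 with $T$ linear in $R$ and that reproduce $(\pi,w,D)$. The values of $\kappa=\mathbb E_1[wR]/D$ over these mechanisms form exactly the interval*
$$[\kappa_-,\kappa_+]=\left[\frac{\mathbb E[wJ_{\lambda_-}(p)]}{\mathbb E[J_{\lambda_-}(p)]},\ \frac{\mathbb E[wJ_{\lambda_+}(1-p)]}{\mathbb E[J_{\lambda_+}(1-p)]}\right].$$
*The endpoints are attained by the links $\min(1,e^t)$ and $\max(0,1-e^{-t})$.*

*(b) As $\sigma\to\infty$, $\kappa_-\to1$ and $\kappa_+\to\kappa^\star$. Thus neither constant in (7) can be improved, for any such $\pi$, $w$ and $D$.*

*(c) Let $F$ be a distribution function with a bounded, continuous and positive density. Suppose that $1\le\kappa\le\kappa^\star$ in every model $\mathbb P(S=1\mid X)=F(a(X_{obs})+\gamma R)$ with binary $X_{obs}$ and an independent Gaussian $R$. Then $F$ and $1-F$ are log-concave.*

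The proof is in Section C. The case $D<0$ follows by changing the sign of $R$.

Optimality is relative to the inputs of the bias formula, namely the observed covariate laws and the sensitivity parameters. The trial CATE given $X_{obs}$ adds no restriction, since adding a function of $x_{obs}$ to $\tau(x)$ leaves $b$ unchanged.

## 4 Synthetic examples

**A Gaussian target with probit participation.** Let $X_{obs}=X_1$ and $X_{mis}=R$ be independent standard normal variables. Let $\mathbb P(S=1\mid X)=\Phi(\sqrt2\,sX_1+R)$ with $s>0$, so that $\ell=2\Phi(sX_1)$. Corollary 1 and the inequality $\phi(t)/\Phi(t)\ge\max(-t,0)$ give
$$\kappa=\frac{\mathbb E[\phi(sX_1)/\Phi(sX_1)]}{2\,\mathbb E[\phi(sX_1)]}\ge\frac{s\sqrt{1+s^2}}{2}.$$
So $B$ can understate the bias by an arbitrarily large factor, even for a Gaussian target and a linear CATE.

**A missing count.** Let $X_{mis}$ be Poisson with mean $\eta$ and independent of $X_{obs}$, with a constant slope $\delta_{mis}$. Then $\Omega_z=0$ and $\nu_z$ is a mass $\eta$ at 1. For every link allowed by Assumption 3, Theorem 1 reads
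$$\mathbb E[\ell(X_1+\gamma,Z)]=1-\frac{\Delta_m}{\eta},\qquad b=\delta_{mis}\,\eta\left(\mathbb E\left[\frac{\ell(X_1+\gamma,Z)}{\ell(X_1,Z)}\right]-1\right).$$

**A missing binary covariate.** Let $X_{obs}$ and $X_{mis}$ be independent Bernoulli$(1/2)$ variables, and let $\delta_{mis}=10$. The table gives participation probabilities, in percent, for each value of $(x_{obs},x_{mis})$.

| Link | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | $\kappa$ | Bias |
|---|---|---|---|---|---|---|
| $e^t$ | 1.64 | 2.36 | 14.76 | 21.24 | $1$ | 0.90 |
| $t$ | 0.20 | 3.80 | 16.20 | 19.80 | $25/9$ | 2.50 |
| $1-e^{-t}$ | 0.04 | 3.96 | 16.36 | 19.64 | $241/81$ | 2.68 |

All three rows have $\pi=0.1$, weights $5$ and $5/9$, and a trial prevalence of 59% for $X_{mis}$. Hence $B=0.9$ in each row. Since $\kappa^\star=241/81$, both ends of (7) are attained.

## Conclusion

The strength and the marginal shift of a missing covariate remain usable sensitivity parameters well outside the Gaussian model. They determine the bias exactly under Assumptions 2 and 3. Under Assumptions 4 and 5, they determine each covariate's contribution up to an optimal factor computed from the weights.

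Both sets of assumptions require the missing covariates to affect participation through a single score, and both impose an independence condition on the residual. For non-Gaussian residuals, Theorem 1 also uses the weights over the whole range of $X_1$. Our results concern the asymptotic bias. Confidence intervals for the two procedures are not developed here.

# Supplementary information

## A Proofs for the exact formula

### A.1 Proof of Theorem 1

**Integration by parts.** Condition on $Z=z$, drop the index $z$, and put $T=\gamma^\top R$. Differentiating (3), which is allowed because $\int|y|^2\nu(dy)<\infty$, gives
$$\mathbb E[Re^{i\xi^\top R}]=\mathbb E[e^{i\xi^\top R}]\Big\{i\Omega\xi+\int y\,(e^{i\xi^\top y}-1)\,\nu(dy)\Big\}.$$
At $\xi=u\gamma$, this is the identity
$$\mathbb E[Rf(T)]=\Omega\gamma\,\mathbb E[f'(T)]+\int y\,\mathbb E[f(T+\gamma^\top y)-f(T)]\,\nu(dy)\tag{8}$$
for $f(t)=e^{iut}$.

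The last integrand in (8) is bounded in norm by $\|f'\|_\infty|\gamma||y|^2$. Fourier inversion and Fubini's theorem therefore extend (8) to $f\in C_c^\infty$. Any bounded $C^1$ function with a bounded derivative is the pointwise limit, together with its derivative, of such functions with uniformly bounded values and derivatives. By dominated convergence, (8) holds for it as well. In the Gaussian case of Assumption 3, $\nu=0$ and (8) is ordinary integration by parts, which is valid under exponential growth.

Since $R$ is independent of $X_1$ given $Z$, we have $\ell(t,z)=\mathbb E[h(t+T,z)\mid Z=z]$. This function is $C^1$ in $t$ and can be differentiated under the expectation. Applying (8) to $f=h(x_1+\cdot,z)$ yields
$$\mathbb E[R\,\rho(X)\mid X_{obs}]=G_\gamma(X_{obs}).\tag{9}$$

**Proof of (a).** Put $M(g)=\mathbb E[G_g(X_{obs})]$. It is finite because $|G_g|\le\|\partial_1h\|_\infty|g|\,\mathbb E[|R|^2\mid Z]$ in the bounded case, and by Gaussian integrability in the other case. By (9), $M(\gamma)=\mathbb E_1[R]=D$. The same bounds show that $M$ is the gradient of
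$$\Psi(g)=\mathbb E\Big[\tfrac12 g^\top\Omega_Zg\;\partial_1\ell(X_1,Z)+\int\!\!\int_0^{g^\top y}\{\ell(X_1+s,Z)-\ell(X_1,Z)\}\,ds\,\nu_Z(dy)\Big].$$

The function $\ell(\cdot,z)$ is nondecreasing. It is nonconstant, because it has the same limits at $\pm\infty$ as $h(\cdot,z)$. Its derivative is thus continuous, nonnegative, and positive on some interval. Since $X_1$ has full conditional support,
$$L_z(s):=\mathbb E[\ell(X_1+s,z)\mid Z=z]$$
satisfies $L_z'(s)>0$ for every $s$. For $v=g-g'\neq0$,
$$v^\top\{M(g)-M(g')\}=\mathbb E\Big[v^\top\Omega_Zv\;L_Z'(0)+\int (v^\top y)\{L_Z(g^\top y)-L_Z(g'^\top y)\}\,\nu_Z(dy)\Big].$$
Both terms in the bracket are nonnegative. Their sum vanishes only if $v^\top\Omega_Zv=0$ and $v^\top y=0$ for $\nu_Z$-almost every $y$. This would give $v^\top\operatorname{Cov}(R\mid Z)v=0$, which Assumption 2 excludes. Hence $M$ is strictly monotone. It follows that $\Psi$ is strictly convex and that (5) has no other solution.

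**Proof of (b).** By (9), $\mathbb E_1[R\mid X_{obs}]=wG_\gamma$, whereas $\mathbb E[R\mid X_{obs}]=0$. Therefore
$$\mathbb E_1[\tau(X)\mid X_{obs}]-\mathbb E[\tau(X)\mid X_{obs}]=w\,\delta(X_{obs})^\top G_\gamma .$$
Averaging over the target law gives (6).

**Proof of (c).** Fix $z$, and let $f$ be the difference of two solutions. Then $\mathbb E[f(t+T)]=0$ for all $t$.

Suppose first that $f$ is bounded. If $N$ is an independent standard normal variable, then $\mathbb E[f(t+T+N)]=0$ for all $t$. By (3), the density of $T+N$ has a Fourier transform without zeros. Wiener's theorem (Rudin, 1991, Chapter 9) states that the translates of such an integrable function span a dense subspace of $L^1(\mathbb R)$. Thus $f=0$ almost everywhere, and everywhere by continuity.

In the Gaussian case, either $T=0$ or the conclusion follows from the completeness of the normal location family.

Together with (a), this determines $\rho$. The expression for $b$ is then the definition of $\tau_{obs}-\tau$. ∎

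### A.2 Proof of Corollary 1

Here $G_\gamma=\Omega\gamma\,\partial_1\ell$. Equations (5) and (6) become
$$D=\Omega\gamma\,\mathbb E_1[\partial_1\log\ell],\qquad b=\delta_{mis}^\top\Omega\gamma\,\mathbb E[\partial_1\log\ell].$$
We have $\mathbb E_1[\partial_1\log\ell]=\mathbb E[L_Z'(0)]>0$, so $\Omega\gamma$ can be eliminated. Finally, $\log w=-\log\ell$. ∎

### A.3 Proof of Proposition 1

Take $X_{obs}=X_1$, and let $R=\pm1$ be equiprobable and independent of $X_1$. Put
$$f(t)=C\big\{e^{-t^2/200}-\tfrac32\max(0,1-t^4)\big\},\qquad F(t)=\int_{-\infty}^tf,$$
where $C>0$ is chosen so that $\int f=1$.

We have $f>0$ outside $(-1,1)$, $f>-0.51\,C$ on $[-1,1]$, and $f>0.78\,C$ for $1\le|t|\le7$. Hence $f(t)+f(t+4)$ and $f(t)+f(t+6)$ are always positive. It follows that
$$F_2(t)=\tfrac12\{F(t+3)+F(t-3)\},\qquad F_3(t)=\tfrac12\{F(t+2)+F(t-2)\}$$
are distribution functions with positive, bounded and continuous densities.

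Consider the models $\mathbb P(S=1\mid X)=F_j(X_1+jR)$ for $j=2,3$. Both give the same positive and strictly increasing function
$$p(t)=\mathbb P(S=1\mid X_1=t)=\tfrac14\{F(t+5)+F(t+1)+F(t-1)+F(t-5)\}.$$
Their values of $\mathbb E[RS\mid X_1=t]$ differ by $d(t)=\frac12\{F(t+1)-F(t-1)\}$. So their values of $D$ differ by $\mathbb E[d(X_1)]/\pi$, and their biases differ by $\mathbb E[d(X_1)/p(X_1)]$. Moreover $d(0)\le\frac C2(2-2.4)<0$, while $d(2)$ and $d(3)$ are positive.

It remains to choose the law of $X_1$. Start from a law with full support under which $1/p$ is integrable. Add positive masses at 0, 2 and 3 so that the integral of $d$ is zero. Now move the masses at 2 and 3 by $\epsilon d(3)$ and $-\epsilon d(2)$. The integral of $d$ stays zero, while that of $d/p$ changes by $\epsilon\,d(2)d(3)\{1/p(2)-1/p(3)\}$. For a suitable small $\epsilon$, the latter integral is therefore nonzero. Normalizing this measure gives the required law. ∎

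## B Proof of Theorem 2

**Comparing two strata.** Let $f$ be nondecreasing with $\mathbb E[f(T)]=0$. For $\alpha\le\alpha'$, put $\ell=\mathbb E[h(\alpha+T)]$ and $G=\mathbb E[f(T)h(\alpha+T)]$, and define $\ell'$ and $G'$ from $\alpha'$ in the same way. Suppose that these expectations are finite. Monotonicity gives $\ell\le\ell'$, and Chebyshev's association inequality gives $G,G'\ge0$. We claim that
$$G\ell'\ge G'\ell,\qquad G(1-\pi\ell')\le G'(1-\pi\ell).\tag{10}$$
These are monotonicity conditions of the kind used by Ding et al. (2017).

If $\tilde T$ is an independent copy of $T$, then
$$G\ell'-G'\ell=\tfrac12\mathbb E\Big[\{f(T)-f(\tilde T)\}\{h(\alpha+T)h(\alpha'+\tilde T)-h(\alpha'+T)h(\alpha+\tilde T)\}\Big].$$
When $T>\tilde T$, the points $\alpha+T$ and $\alpha'+\tilde T$ lie between $\alpha+\tilde T$ and $\alpha'+T$, and the two pairs have the same sum. Log-concavity then makes the second factor nonnegative. The case $T<\tilde T$ is symmetric. This proves the first inequality in (10).

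This argument does not use the monotonicity of $h$. For $\pi>0$, it therefore applies to $1-\pi h$, which replaces $(G,\ell)$ by $(-\pi G,1-\pi\ell)$ and gives the second inequality. For $\pi=0$, convexity makes $h(\alpha'+t)-h(\alpha+t)$ nondecreasing in $t$, so $G'\ge G$ by Chebyshev's inequality.

**Bounding $\kappa_j$.** Changing the sign of a missing covariate changes the signs of both $\bar\delta_j$ and $D_j$. We may thus assume that every $\psi_j$ is nondecreasing. Take $f(t)=\mathbb E[\psi_j(t,\zeta)]$ and $\alpha=a(X_{obs})$. Then $G=\mathbb E[R_j\rho\mid X_{obs}]\ge0$ and $\mathbb E[G]=D_j$.

Let primes now refer to an independent copy of $X_{obs}$ drawn from the target. Since $w$ is nonincreasing in $\alpha$, (10) gives, for either order of $\alpha$ and $\alpha'$,
$$(w-w')(G\ell'-G'\ell)\ge0,\qquad (w-w')\{G'(1-\pi\ell)-G(1-\pi\ell')\}\ge0 .$$
Using $w\ell=w'\ell'=1$, these become
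$$G+G'\le wG\ell'+w'G'\ell,$$
$$wG(1-\pi\ell')+w'G'(1-\pi\ell)\le G'(w-\pi)+G(w'-\pi).$$
All terms are nonnegative. Taking expectations, with $\mathbb E[\ell]=1$, yields
$$\mathbb E[G]\le\mathbb E[wG]\le\frac{\mathbb E[w]-\pi}{1-\pi}\,\mathbb E[G].\tag{11}$$
Since $\mathbb E[w]=\mathbb E_1[w^2]=1+\operatorname{Var}_1(w)$, the last fraction equals $\kappa^\star$. Thus $\mathbb E[wG]=\kappa_jD_j$ with $\kappa_j\in[1,\kappa^\star]$. If $h$ is exponential, then $G/\ell$ is constant and $\kappa_j=1$.

**Handling a nonlinear CATE.** Given $X_{obs}$, the trial law of $T$ has the nondecreasing density $w\,h(a(X_{obs})+\cdot)$ with respect to its target law. It is therefore stochastically larger. The law of $R$ given $(T,X_{obs})$ is the same in both populations.

Draw $X_{obs}$ from the target. Using a common uniform variable, draw $T\le T^*$ from the two conditional laws. With an independent $\zeta$, put $R=\psi(T,\zeta)$ and $R^*=\psi(T^*,\zeta)$. Then $R_j^*-R_j\ge0$, and its expectation is $\mathbb E[wG]=\kappa_jD_j<\infty$. In particular $R_j^*$ is integrable, with mean $\mathbb E_1[wR_j]$. Moreover,
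$$b=\mathbb E\big[\tau(X_{obs},\mu(X_{obs})+R^*)-\tau(X_{obs},\mu(X_{obs})+R)\big].$$

Changing one coordinate at a time writes the integrand as $\sum_jQ_j(R_j^*-R_j)$, with $Q_j\in[\delta_j^-,\delta_j^+]$. Because $R_j^*-R_j\ge0$, the $j$-th term has expectation $\bar\delta_j\kappa_jD_j$ for some $\bar\delta_j$ in the same interval. ∎

## C Proof of Theorem 3

**Reduction.** Put $N=R/\sigma$. Since $D>0$, the coefficient of $R$ is positive and the link is nonconstant. After rescaling, $\mathbb P(S=1\mid X)=F(a(X_{obs})+N)$. The log-concavity of $F$ and $1-F$ forces $F(-\infty)=0$ and $F(+\infty)=1$. Hence $H_F(\alpha)=\mathbb E[F(\alpha+N)]$ is a smooth bijection from $\mathbb R$ onto $(0,1)$, with
$$H_F'(\alpha)=\mathbb E[NF(\alpha+N)]>0,\qquad H_F''(\alpha)=\mathbb E[(N^2-1)F(\alpha+N)].$$

Reproducing $\pi$ and $w$ is equivalent to $a=H_F^{-1}(p)$. With $I_F=H_F'\circ H_F^{-1}$, the remaining constraint and the objective are
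$$\mathbb E[I_F(p)]=\pi D/\sigma,\qquad \kappa=\mathbb E[wI_F(p)]/\mathbb E[I_F(p)].\tag{12}$$

For $F_\lambda(t)=\min(1,e^{\lambda t})$, direct integration gives
$$H_{F_\lambda}(\alpha)=\Phi(\alpha)+e^{\lambda\alpha+\lambda^2/2}\Phi(-\alpha-\lambda),\qquad H_{F_\lambda}'=\lambda(H_{F_\lambda}-\Phi).$$
So $I_{F_\lambda}=J_\lambda$. The reflection $\check F(t)=1-F(-t)$ preserves the class of links, and $I_{\check F}(u)=I_F(1-u)$.

**A path of admissible links.** Let $e_1,e_2$ be standard exponential variables, independent of each other and of $N$. For $\theta\in[0,1]$, the variable $\varepsilon_\theta=\theta e_1-(1-\theta)e_2$ has a log-concave density. The link $F_{\theta,\lambda}(t)=\mathbb P(\varepsilon_\theta\le\lambda t)$ thus satisfies Assumption 5. It equals $F_\lambda$ at $\theta=0$ and $\check F_\lambda$ at $\theta=1$.

Let $W=(\lambda N-\varepsilon_\theta)/(1+\lambda)$, with $W=N$ at $\lambda=\infty$. Then $I_{F_{\theta,\lambda}}(u)$ is the expectation of $N$ times the indicator that $W$ exceeds its $(1-u)$-quantile. The variable $W$ depends continuously on $(\theta,\lambda)\in[0,1]\times[0,\infty]$ and always has a continuous law. By dominated convergence, this expectation is continuous on that compact set. It is bounded by $\mathbb E|N|$, equals 0 at $\lambda=0$, and equals $\phi(\Phi^{-1}(u))$ at $\lambda=\infty$.

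It is also strictly increasing in $\lambda$. Indeed, for $\lambda<\lambda'$, the difference between the two participation probabilities of mean $u$, viewed as functions of $N$, is centered and not identically zero. It changes sign once, from negative to positive. Its product with $N$ therefore has a positive mean.

For each $\theta$, the constraint in (12) thus has a unique solution $\lambda(\theta)$, which is continuous by compactness. In particular, $\lambda_-=\lambda(0)$ and $\lambda_+=\lambda(1)$ are well defined. Since $\mathbb E[w]<\infty$, $\kappa$ is continuous along this path. It takes every value between $\kappa_-$ and $\kappa_+$.

**The endpoints are extremal.** We use a sign-change argument in the style of Karlin and Novikoff (1963). Let $F$ be admissible, and suppose that $I_F(u)=J_\lambda(u)$ for some $u$. Put $\alpha=H_F^{-1}(u)$, $\alpha'=H_{F_\lambda}^{-1}(u)$ and
$$r(t)=F(\alpha+t)-F_\lambda(\alpha'+t).$$
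Then $\mathbb E[r(N)]=\mathbb E[Nr(N)]=0$. If $r=0$ almost everywhere, then $I_F\equiv J_\lambda$.

Otherwise, since $F\le1$,
$$\{r>0\}=\{t:F(\alpha+t)>e^{\lambda(\alpha'+t)}\},$$
which is an interval by log-concavity. As $\mathbb E[r(N)]=0$, this interval has positive length and is not the whole line. It is not a half-line with endpoint $t_0$ either, because $(N-t_0)r(N)$ would then have a constant sign and mean zero. So it has finite endpoints $t_1<t_2$, and
$$\mathbb E[(N^2-1)r(N)]=\mathbb E[(N-t_1)(N-t_2)r(N)]<0 .$$
Since $I_F'(u)=H_F''(\alpha)/H_F'(\alpha)$, this gives $I_F'(u)<J_\lambda'(u)$.

Hence $I_F-J_\lambda$ either vanishes identically or has a negative derivative at each of its zeros. In the second case it has at most one zero, where it passes from positive to negative.

Now let $F$ satisfy (12). Then $I_F(p)-J_{\lambda_-}(p)$ has mean zero, so $I_F-J_{\lambda_-}$ has a zero $u_0$. As $w=\pi/p$,
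$$(w-\pi/u_0)\{I_F(p)-J_{\lambda_-}(p)\}\ge0 .$$
Taking expectations gives $\kappa\ge\kappa_-$.

The same argument, applied to $\check F$ and $\lambda_+$, gives a point $u_1\in(0,1)$ such that
$$(w-\pi/u_1)\{I_F(p)-J_{\lambda_+}(1-p)\}\le0 .$$
Hence $\kappa\le\kappa_+$, which proves (a).

**Proof of (b).** As $\sigma\to\infty$, we have $\pi D/\sigma\to0$, so $\lambda_\pm\to0$. Fix $u\in(0,1)$. The point $\alpha=H_{F_\lambda}^{-1}(u)$ tends to $-\infty$ as $\lambda\to0$, since otherwise $\mathbb E[\min(1,e^{\lambda(\alpha+N)})]$ would tend to 1 along a subsequence. Thus $J_\lambda(u)/\lambda=u-\Phi(\alpha)$ tends to $u$ while staying in $[0,1]$. By dominated convergence,
$$\kappa_-\to\frac{\mathbb E[wp]}{\mathbb E[p]}=1,\qquad \kappa_+\to\frac{\mathbb E[w(1-p)]}{\mathbb E[1-p]}=\frac{\mathbb E[w]-\pi}{1-\pi}=\kappa^\star .$$

**Proof of (c).** Let $a(X_{obs})$ take two values $\alpha<\alpha'$, let $R=N$, and let $\gamma>0$. The two weights are distinct. With only two strata, the derivation of (11) shows that each of its inequalities is equivalent to the corresponding inequality in (10).

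In this model,
$$\pi\ell=\mathbb E[F(\alpha+\gamma N)],\qquad \pi G=\gamma\,\mathbb E[F'(\alpha+\gamma N)].$$
Dividing (10) by $\gamma$ and letting $\gamma\to0$ gives
$$\frac{F'(\alpha)}{F(\alpha)}\ge\frac{F'(\alpha')}{F(\alpha')},\qquad \frac{F'(\alpha)}{1-F(\alpha)}\le\frac{F'(\alpha')}{1-F(\alpha')}.$$
Since $\alpha<\alpha'$ are arbitrary, $\log F$ and $\log(1-F)$ are concave. ∎
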